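\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Tall}{T_{\mathrm{all}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Robust Heterogeneous Federated Learning\\ from Logarithmically Many Samples per Machine}
\author{Claude}
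\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Federated Learning with $m$ machines holding $n$ samples each. A fraction $\alpha$ of the machines is Byzantine, and the others form unknown clusters, each containing at least a fraction $p$ of all machines. Ghosh, Hong, Yin and Ramchandran showed how to learn one model per cluster, given a warm start and a separation that grows polynomially with the number of clusters. We give a polynomial-time algorithm that needs no warm start. It applies to every smooth, strongly convex population risk and assumes only a covariance bound on the gradients. For $\alpha\le p^3$, constant condition number, and a number of machines polynomial in $1/p$ and the dimension, it recovers the clusters exactly when $n\gtrsim\log m$ and the separation is $\gtrsim\sqrt{(\log m)/n}$. Both conditions are necessary. For larger $\alpha$ the required sample size grows by a factor $(1+\sqrt\alpha/p)\log^2(1/p)$. For $\alpha$ up to a constant multiple of $p$, the final error matches the minimax rate of an oracle that knows the clusters. A coarser guarantee holds for every honest machine without any separation, even under a Byzantine majority. To our knowledge, all earlier polynomial-time methods need a local sample size that is polynomial in the number of clusters or in the dimension, even for noisy mixed linear regression without corruption.
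\end{abstract}

\section{Introduction}

In Federated Learning, a center machine trains models from data that remain on users' devices. A device typically holds far too few samples to learn alone. It must pool its data with similar devices, without knowing which devices are similar or which can be trusted.

Ghosh, Hong, Yin and Ramchandran~\cite{ghosh} introduced a statistical model with both difficulties. There are $m$ machines with $n$ samples each. Of these, $\alpha m$ are Byzantine, and the others form $K$ clusters of sizes $M_1,\dots,M_K$. Their main result \cite[Theorem~2]{ghosh} estimates the optimal parameter $w_k^*\in\R^d$ of cluster $k$ with error
\begin{equation}\label{eq:old}
\widetilde O\Big(\frac{\tilde\alpha_k d}{\sqrt n}+\frac{d}{\sqrt{nM_k}}\Big),
\qquad \tilde\alpha_k=\frac{\varrho M_k+\alpha m}{M_k+\alpha m},
\end{equation}
where $\varrho$ bounds the fraction of misclustered machines. They note that iterative filtering gives $\widetilde O(\sqrt{\tilde\alpha_k/n}+\sqrt{d/(nM_k)})$ instead. An oracle that knows the clusters would have $\varrho=0$.

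That theorem has four substantial requirements. The initial centers must lie within half the separation of the true ones. The local empirical risk minimizers must be sub-Gaussian. The separation must be $\sqrt K$ times their noise level. Finally, the Byzantine fraction in each trimmed cluster must be $O(1/\sqrt d)$.

A machine that is shown the $K$ correct models can recognize its own from logarithmically many samples. We show that equally few samples per machine suffice to \emph{find} the models, in polynomial time and in the presence of Byzantine machines.

\subsection{Our contributions}

Let $p$ be a lower bound on $\min_k M_k/m$. Theorem~\ref{thm:coarse} gives every honest machine a model close to its own optimum. It needs no initialization and no separation, and it allows any $\alpha<1$. Theorem~\ref{thm:main}, our main result, adds a separation condition. It recovers the clusters exactly, so that $\varrho=0$, and attains the minimax rate of the oracle. For $\alpha\le p^3$ and constant condition number, its conditions on $n$ and on the separation are optimal up to constants (Proposition~\ref{prop:lower}). Table~\ref{tab} compares these results with earlier ones.

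The main ingredient is a procedure that finds a descent direction for every cluster before any machine has been clustered (Section~\ref{sec:directions}). It uses moments of order $\log(1/p)$ without forming them, and it tolerates arbitrary messages.

The price is the number of machines. We need $m$ to be at least $p^{-C}(d+\alpha d^2)$, up to logarithmic factors and the condition number. The constant $C$ in our proof is large, and messages have polynomial rather than $O(d)$ length. The contribution is theoretical.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Losses & Warm start & Byzantine fraction & Samples per machine\\
\midrule
Ghosh et al.~\cite{ghosh} & general & yes & $p/\sqrt d$ & $K$\\
Tao et al.~\cite{tao} & general & yes & $p$ & $K$\\
Kong et al.~\cite{kong1}, Jain et al.~\cite{jain} & regression & no & $0$ & $\widetilde O(\sqrt K)$\\
Kong et al.~\cite{kong2}, time $K^{O(j^2)}$ & regression & no & $p^4$ & $\widetilde O(jK^{2/j})$\\
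\midrule
Theorem~\ref{thm:main} & general & no & $p^3$ & $\log m$\\
Theorem~\ref{thm:main} & general & no & $p^2$ & $\log^2K\,\log m$\\
Theorem~\ref{thm:main} & general & no & $p$ & $\sqrt K\log^2K\,\log m$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude for $p\asymp1/K$, with constant separation, noise level and condition number. The first row takes the noise level of the local minimizers to be $n^{-1/2}$.}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph*{Clustered Federated Learning:}
The alternating algorithm of~\cite{ifca} and its Byzantine-robust version~\cite{tao} are analyzed from a warm start. The methods of~\cite{harsh,werner} compare Euclidean distances between local models or gradients. The separation must then exceed the norm of the local noise, which is typically of order $\sqrt{d/n}$.

\paragraph*{Byzantine-robustness:}
For one cluster, gradient descent with robust aggregation is well understood~\cite{yin,zhu}. Our last stage is this method with the mean estimator of~\cite{dkp}, and we claim no novelty for it. For linear regression with only a fraction $p$ of genuine batches, Das et al.~\cite{das} output $O(p^{-2})$ candidates from batches of size $\widetilde O(1/p)$. Theorem~\ref{thm:coarse} obtains this batch size for general losses, with $1/p$ candidates. Under certifiable higher moments, Diakonikolas et al.~\cite{dkklp} reduce the batch size for regression to about $p^{-\gamma}$, at a cost of $d^{O(1/\gamma)}$. We do not improve on their result when $\alpha$ is close to one.

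\paragraph*{Clustering and mixture models:}
The closest result is that of Kong, Somani, Kakade and Oh~\cite{kong2}. For regression with standard Gaussian covariates they reach logarithmic batch size, but with quasi-polynomial time and quasi-polynomially many batches. Liu and Li~\cite{liuli} introduced nested low-rank projections that access high moments in polynomial time, and Diakonikolas and Kane~\cite{dk} generalized the method. Polynomial-time density estimation is now known for Gaussian location mixtures~\cite{do} and for mixtures of Gaussian regressions~\cite{cao}. These results assume uncorrupted data and components of a known form.

We take the nested projections from~\cite{liuli,dk}. We also borrow products of independent samples from one source~\cite{ahk,kong1}, descent guided by other machines' gradients~\cite{jain}, spectral filtering~\cite{filter,scv}, filtering up to a subspace~\cite{sift}, and minmax median-of-means selection~\cite{lecue}. The steps that we believe to be new are the use of the filter's own history to find a subspace (Lemma~\ref{lem:span}), the extraction of a direction from the projections (Lemma~\ref{lem:extract}), and the screening argument (Lemma~\ref{lem:screen}).

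\section{Problem setup}\label{sec:setup}

We use the model of~\cite{ghosh} with parameter space $\R^d$. A fixed unknown set of at most $\alpha m$ machines is Byzantine. The other machines are \emph{honest}, and are partitioned into clusters $\Cr_1,\dots,\Cr_K$ with $M_k=|\Cr_k|\ge pm$, where $0<p\le1/2$. A machine in $\Cr_k$ holds $n$ samples from $\D_k$, and all honest samples are independent. Given a loss $f$, the goal is to estimate the minimizer $w_k^*$ of $F_k(w)=\E_{x\sim\D_k}f(w;x)$ for each $k$. Put
\[
\Delta=\min_{k\ne h}\|w_k^*-w_h^*\|,\qquad \hat\alpha_k=\frac{\alpha m}{M_k+\alpha m}.
\]
The algorithm knows $\alpha$, $p$ and the bounds $\lambda,L,R,\sigma,\tau$ of Section~\ref{sec:main}, but not $K$.

The Byzantine machines may collude and send anything. They know the distributions and the clusters, and they see every message, including those of the current round. They cannot read the data stored on honest devices; Proposition~\ref{prop:omni} treats adversaries that can.

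We write $\|\cdot\|$ for the Euclidean and operator norms, and $C,c$ for positive universal constants that may change between occurrences. Running time counts real arithmetic operations, eigendecompositions, and evaluations of $f$ and $\nabla f$.

\section{A modular algorithm without initialization}\label{sec:algo}

Like the algorithm of~\cite{ghosh}, Algorithm~\ref{alg:meta} has three stages. The main difference is that no machine minimizes its own empirical risk. The algorithm uses a target accuracy $\rho$ and tuning parameters $\epsilon,N,J,T,T'$, whose values are given in \eqref{eq:rho} and \eqref{eq:params}. Write $\kappa=L/\lambda$ and $\rho_0=\rho/5$.

\begin{algorithm}[h]
\caption{A three-stage algorithm}\label{alg:meta}
\begin{algorithmic}[1]
\STATE Starting from $\Ls=\{0\}$, improve a list $\Ls$ of candidate models $T$ times.
\STATE Every machine votes for a model in $\Ls$. The center groups the votes.
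\STATE Run robust gradient descent on each estimated cluster.
\end{algorithmic}
\end{algorithm}

Each machine sets aside three \emph{batches}, each made of $J$ \emph{blocks} of $b=\lfloor n/(6J)\rfloor$ samples. Its remaining samples, at least $n/2$ of them, form its \emph{reserve}. To \emph{vote} in a finite set $\Ls'$ using a batch, a machine returns a minimizer over $w\in\Ls'$ of
\[
\max_{w'\in\Ls'}\ \operatorname*{median}_{j\le J}\big(\bar f_j(w)-\bar f_j(w')\big),
\]
where $\bar f_j$ is the average loss on block $j$. The center ignores malformed messages.

\subsection{Stage I: build a list of models}

Every communication round of this stage uses its own \emph{group} of machines. Independently of the others, each machine is assigned to at most one group, and to any given group with probability $N/(2m)$. Define the grid of scales
\[
\Sc=\{\lambda\rho_0(1+\epsilon)^j: j=0,1,\dots\}\cap[0,\,5L\sqrt\kappa R].
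\]
One improvement of $\Ls$ has three steps.
\begin{enumerate}
\item For all $w\in\Ls$ in parallel, run Algorithm~\ref{alg:dir}. It returns a set $V(w)$ of unit vectors in $\R^{d+1}$.
\item Let $\Ls'$ consist of $\Ls$ and the points $w-\frac{s}{4L}v_{1:d}$ for $w\in\Ls$, $v\in V(w)$ and $s\in\Sc$. Here $v_{1:d}$ denotes the first $d$ coordinates of $v$. Discard points of norm larger than $3\sqrt\kappa R$.
\item A new group votes in $\Ls'$ using batch~1. Replace $\Ls$ by the set of votes.
\end{enumerate}
The vote keeps the list from growing exponentially with $T$.

\subsection{Stage II: cluster the votes}

Every machine $i$ votes in $\Ls$ using batch~3. Call its vote $\hat w^{(i)}$. The center repeats the following step for as long as possible. It finds a remaining vote that has at least $pm$ remaining votes within distance $2\rho$, and declares it a \emph{representative}. It then removes all remaining machines whose votes are within $4\rho$ of the representative, and declares them an estimated cluster.

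\subsection{Stage III: robust distributed optimization}

Let $\vartheta=1-1/(2\kappa)$. Within each estimated cluster, assign every machine independently to at most one of $T'$ rounds, and to round $j$ with probability
\[
\gamma_j=\frac1{2T'}+\frac{\vartheta^{T'-j}}{4\kappa}.
\]
These probabilities sum to at most one. Start at the representative $w_0$. In round $j$, each assigned machine sends the average gradient of its reserve at $w_{j-1}$. The center aggregates the messages with the estimator of Lemma~\ref{lem:dkp} and takes a gradient step with step size $1/L$. The output is $w_{T'}$.

\section{Main results}\label{sec:main}

All proofs are in the appendix. We make two assumptions on the learning problem.

\begin{assumption}\label{as:convex}
Each $F_k$ is $\lambda$-strongly convex and $L$-smooth, and $\|w_k^*\|\le R$.
\end{assumption}

\begin{assumption}\label{as:cov}
The loss $f(\cdot;x)$ is continuously differentiable. There are $\sigma>0$ and $\tau\ge0$ such that for all $k$ and $w$, and $x\sim\D_k$,
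\[
\E\nabla f(w;x)=\nabla F_k(w),\qquad
\Cov(\nabla f(w;x))\preceq\big(\sigma^2+\tau^2\|w-w_k^*\|^2\big)I .
\]
\end{assumption}

\begin{remark}
The individual losses need not be convex, and the data may be heavy-tailed. Consider linear regression with half the squared loss, where the covariate law may depend on the cluster. Suppose that $\lambda I\preceq\E\chi\chi^\top\preceq LI$, that $\E\ip{\chi}{u}^4\le\tau^2$ for unit $u$, and that the noise has conditional mean zero and conditional variance at most $\upsilon^2$. Then
\[
\E\ip{\nabla f}{u}^2\le\E\ip{\chi}{u}^2\ip{\chi}{w-w_k^*}^2+L\upsilon^2,
\]
so Assumption~\ref{as:cov} holds with $\sigma^2=L\upsilon^2$, by Cauchy--Schwarz.
\end{remark}

Fix $\delta\in(0,1/2)$ and let $\ell=\log(m/\delta)$. For a large universal constant $C_*$, define
\begin{equation}\label{eq:rho}
\Gamma=\begin{cases}1,&\alpha\le p^3,\\[2pt] \big(1+\frac{\sqrt\alpha}{p}\big)\log^2\frac1p,&\alpha>p^3,\end{cases}
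\qquad \Lambda=(\kappa^2+\Gamma)\,\ell,\qquad
\rho=C_*\frac{\sigma}{\lambda}\sqrt{\frac{\Lambda}{n}} .
\end{equation}
Enlarging $R$ if necessary, we take $R\ge\rho$.

\begin{assumption}\label{as:size}
For a sufficiently large universal constant $C$,
\[
n\ge C\Big(\ell+\frac{\tau^2}{\lambda^2}\Lambda\Big),\qquad
m\ge p^{-C}(d+\alpha d^2)\,\ell^2\,\kappa\log\frac{2\kappa R}{\rho}.
\]
\end{assumption}

Our first result needs neither separation nor an honest majority.

\begin{theorem}\label{thm:coarse}
Suppose Assumptions~\ref{as:convex}--\ref{as:size} hold. Algorithm~\ref{alg:meta} runs in time polynomial in $m,n,d$. With probability at least $1-\delta$,
\[
\|\hat w^{(i)}-w_k^*\|\le\rho\qquad\text{for all $k$ and all $i\in\Cr_k$}.
\]
On this event there are at most $1/p$ representatives, and each $w_k^*$ is within $5\rho$ of one of them.
\end{theorem}

\begin{theorem}\label{thm:main}
Suppose in addition that $\Delta>8\rho$ and $\alpha<p$. With probability at least $1-\delta$, the following hold.
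\begin{enumerate}
\item[(a)] There are exactly $K$ estimated clusters. After relabeling, the honest machines in the $k$-th one are exactly those of $\Cr_k$.
\item[(b)] If $\alpha\le cp$, the outputs $\widehat w_1,\dots,\widehat w_K$ of Stage III satisfy
\[
\|\widehat w_k-w_k^*\|\le C\,\frac{\sigma}{\lambda}\left(\sqrt{\frac{\hat\alpha_k}{n}}+\sqrt{\frac{\kappa(d+\ell)}{nM_k}}\right)\qquad\text{for all }k .
\]
\end{enumerate}
\end{theorem}

\emph{Comparison with an oracle:} By part (a), Stages I and II do the work of the oracle, and they leave half of every machine's data untouched. Any algorithm for the homogeneous problem can therefore serve as Stage III, under its own hypotheses. In particular, the trimmed mean algorithm of~\cite{yin} gives \eqref{eq:old} with $\hat\alpha_k$ in place of $\tilde\alpha_k$. In the small-sample regime, \cite{ghosh} obtains this only for two symmetric clusters.

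The guarantees persist, except on a limited number of machines, against a stronger adversary.

\begin{proposition}\label{prop:omni}
Suppose that the adversary can also read all honest data. There are an integer $m_0\le(d\kappa\ell\log(2R/\rho)/p)^C$ and a polynomial-time variant of Algorithm~\ref{alg:meta} with the following property. If Assumptions~\ref{as:convex}--\ref{as:size} hold and $m\ge m_0^3/\delta^2$, then with probability at least $1-\delta$ all but $m_0$ honest machines vote within $\rho$ of their optimum. If also $\Delta>8\rho$ and $\alpha\le cp$, then with the same probability
\[
\|\widehat w_k-w_k^*\|\le C\,\frac\sigma\lambda\sqrt{\frac{\alpha m+m_0}{nM_k}}\qquad\text{for all }k.
\]
\end{proposition}

This is again the oracle rate when $\alpha m\ge m_0$.

\subsection{Oracle optimality}

The following lower bounds use standard arguments. They hold for all protocols, efficient or not, on instances with $\kappa=1$ and $R$ large enough.

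\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(a)] Let $\alpha m$ be an integer, and suppose an oracle reveals the union of $\Cr_k$ and the Byzantine set. On some instance with $\tau=0$, the error in estimating $w_k^*$ is at least $c\frac\sigma\lambda\big(\sqrt{\hat\alpha_k/n}+\sqrt{d/(nM_k)}\big)$ with probability at least $c$.
\item[(b)] Let $K=2$, $p=1/3$ and $\alpha=0$. Suppose that either $\tau=0$ and $\Delta\le\frac\sigma\lambda\sqrt{(\log m)/n}$, or $\tau=\lambda$ and $n\le\frac12\log_2m$. Then the worst-case probability that every machine obtains a model at distance less than $\Delta/2$ from its optimum tends to zero as $m\to\infty$. The same holds for exact recovery of the clusters.
\end{enumerate}
\end{proposition}

Take $\kappa$ and $\tau/\lambda$ of constant order, and $\delta=m^{-O(1)}$.

\paragraph*{Dependence on $(n,M_k,\alpha,d)$:} The rate in Theorem~\ref{thm:main}(b) is optimal in all four parameters at once, provided $d\ge\log m$.

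\paragraph*{Separation and local sample size:} For $\alpha\le p^3$, the conditions on $n$ and $\Delta$, and the accuracy in Theorem~\ref{thm:coarse}, are optimal up to constants. For $\alpha\le p^2$ they are optimal up to powers of $\log(1/p)$. We do not claim optimality of these conditions for larger $\alpha$.

\section{Robust direction finding}\label{sec:directions}

We first fix the parameters:
\begin{equation}\label{eq:params}
\begin{gathered}
t=\lceil C_1\log(1/p)\rceil,\qquad \zeta=\frac{p}{100t},\qquad r=\lceil\zeta^{-23}\rceil,\qquad D=r(d+1),\qquad \Theta=D\zeta^{-10},\\
\epsilon=\frac{c_1}{\sqrt{\kappa^2+\Gamma}},\qquad N=\lceil\zeta^{-C_2}(d+\alpha d^2)\ell\rceil,\qquad a=\min\Big\{1,\alpha+\frac{10\ell}{N}\Big\},\\
J=2\lceil C_3\ell\rceil+1,\qquad T=\lceil68\kappa\log(\kappa R^2/\rho_0^2)\rceil,\qquad T'=\lceil2\kappa\log(C_*\sqrt{\Lambda m})\rceil .
\end{gathered}
\end{equation}
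The universal constants are chosen in the order $C_1,c_1,C_2,C_3,C_*$, followed by the constant in Assumption~\ref{as:size}.

Fix $w$ with $\|w\|\le3\sqrt\kappa R$. The \emph{lifted gradient} of block $j$ is $(\nabla\bar f_j(w),\lambda\rho_0)\in\R^{d+1}$. On a machine of $\Cr_k$ it has mean $\mu_k=(\nabla F_k(w),\lambda\rho_0)$. Our parameters satisfy $b\epsilon^2\lambda^2\ge\max\{\tau^2,\sigma^2/\rho_0^2\}$. Hence its covariance $\Sigma_k$ satisfies
\begin{equation}\label{eq:relative}
\Sigma_k\preceq\epsilon^2\lambda^2\big(\rho_0^2+\|w-w_k^*\|^2\big)I\preceq\epsilon^2\|\mu_k\|^2I .
\end{equation}
(This bound holds for every $w$.) Also $\lambda\rho_0\le\|\mu_k\|\le5L\sqrt\kappa R$. The noise is thus small in each fixed direction, although its norm can be $\epsilon\sqrt d$ times that of the signal. We seek, for every $k$, a unit vector having constant correlation with $\mu_k$.

\subsection{A robust span of the cluster means}

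Suppose each honest machine sends two independent vectors $y,y'\in\R^D$ whose common mean $\nu$ depends on its cluster. Then $\E yy'^\top=\nu\nu^\top$, whatever the noise covariance. Byzantine machines can try to cancel this matrix. A filter that removes them may also remove an entire honest cluster. We show that in that event the directions used by the filter are correlated with the cluster means, so that either outcome gives progress.

We identify $y\otimes y'\in\R^{D^2}$ with the matrix $yy'^\top$. Write $X^\oplus=X\otimes I+I\otimes X$, and let $\tr_1,\tr_2$ be the partial traces over the two factors of a tensor product. Thus $\ip{G}{X^\oplus}=\ip{\tr_1G+\tr_2G}{X}$.

\begin{algorithm}[h]
\caption{Robust span}\label{alg:span}
\begin{algorithmic}[1]
\REQUIRE At most $N$ pairs $(y_i,y_i')$. Set $\beta=10^{-4}\zeta^2/a$, $q=\lceil\zeta^{-11}\rceil$ and $\Us=\{0\}$.
\FOR{$q$ passes}
\STATE Let $\Pi$ project onto $\Us^\perp$. Set $z_i=\Pi y_i\otimes\Pi y_i'$, $\omega_i=1$ and $G=0$.
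\WHILE{$\frac1N\sum_i\omega_iz_iz_i^\top$ has a unit eigenvector $e$ with eigenvalue larger than $\beta$}
\STATE Let $\bar z=\max_{i:\omega_i>0}\ip{e}{z_i}^2$. Set $\omega_i\leftarrow\omega_i(1-\ip{e}{z_i}^2/\bar z)$ and $G\leftarrow G+ee^\top/\bar z$.
\ENDWHILE
\STATE Let $G'=\tr_1G+\tr_2G$ and $W=\frac1N\sum_i\omega_i\Pi y_iy_i'^\top\Pi$.
\STATE Enlarge $\Us$ by the top $q$ eigenvectors of $G'$ and a top eigenvector of $W+W^\top$.
\ENDFOR
\RETURN $\Us$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:span}
Let $0<\zeta\le1/100$, $0<a\le1$ and $\eta=\beta\zeta^4$. Suppose that all but at most $aN$ input pairs are indexed by a disjoint union $\Hs=\bigcup_h\Hs_h$ of at most $1/\zeta$ sets. Let $\pi_h=|\Hs_h|/N$. Let $\nu_h$ be vectors with $\|\nu_h\|^2\le1/\zeta$, and put $\xi_i=y_i\otimes y_i'-\nu_h\otimes\nu_h$ for $i\in\Hs_h$. Suppose that, for some $B\ge0$ with $B\le1/\zeta$ and $B\sqrt a\le10^{-3}\zeta$,
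\begin{align}
\frac1N\sum_{i\in\Hs_h}\xi_i\xi_i^\top&\preceq2\pi_h\big(B^2I+B(\nu_h\nu_h^\top)^\oplus\big)+\eta I\quad\text{for every }h,\label{eq:H1}\\
\Big\|\frac1N\sum_h\sum_{i\in\Hs_h}\big(y_iy_i'^\top-\nu_h\nu_h^\top\big)\Big\|&\le\zeta/100.\label{eq:H2}
\end{align}
Then Algorithm~\ref{alg:span} returns a subspace $\Us$ of dimension at most $\zeta^{-23}$ such that $\pi_h\operatorname{dist}(\nu_h,\Us)^2\le\zeta$ for every $h$.
\end{lemma}

\subsection{From nested projections to a direction}

Let $U_1,\dots,U_t:\R^r\otimes\R^{d+1}\to\R^r$ be linear maps of norm at most one. For $g_1,\dots,g_t\in\R^{d+1}$, define
\begin{equation}\label{eq:train}
\begin{gathered}
\phi_0=e_1,\quad \phi_j=U_j(\phi_{j-1}\otimes g_j);\qquad H_t=I_r,\quad H_{j-1}=\tr_2(U_j^\top H_jU_j);\\
Q_j=(\phi_{j-1}\otimes I)^\top U_j^\top H_jU_j(\phi_{j-1}\otimes I).
\end{gathered}
\end{equation}
The vector $\phi_j$ is the image of $g_1\otimes\dots\otimes g_j$ under a linear map of norm at most one. Each $Q_j$ is a positive semidefinite matrix of order $d+1$. The next lemma shows that if the maps retain a constant part of $u^{\otimes t}$, then one machine has a fair chance of finding a vector correlated with $u$. It does not matter what else the maps retain, and this is why the step is robust.

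\begin{lemma}\label{lem:extract}
Let $g_1,\dots,g_t$ be independent, with mean a unit vector $u$ and covariance at most $\epsilon^2I$, where $\epsilon^2\le1/20$. Suppose $r(0.8)^t\le1/16$ and $\|\E\phi_t\|\ge1/2$. Let $v_j$ be a top unit eigenvector of $Q_j$. With probability at least $\frac1{16}(1+\epsilon^2)^{-t}$, we have $|\ip{v_j}{u}|\ge0.7$ for some $j$.
\end{lemma}

\subsection{Clusters at different scales}

Tensor powers magnify differences of norm, so a cluster with a large gradient can hide the others. Algorithm~\ref{alg:dir} uses the directions found so far to silence such clusters.

\begin{algorithm}[h]
\caption{Direction finding at $w$}\label{alg:dir}
\begin{algorithmic}[1]
\STATE $V=\emptyset$.
\FOR{$\lfloor1/p\rfloor$ epochs}
\FOR{all $s\in\Sc$ and $\theta\in\{0,\epsilon s,2\epsilon s,\dots\}\cap[0,s]$, in parallel}
\FOR{$j=1,\dots,t$, each in a new round}
\STATE Each machine in the group computes, for every $v\in V$, the median of $\ip{v}{g}$ over the lifted gradients $g$ of batch~1. If any median exceeds $\theta$, it stays silent.
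\STATE Otherwise it divides $2t$ lifted gradients of batch~2 by $s$, obtaining $g_1,\dots,g_t$ and $g_1',\dots,g_t'$. Using \eqref{eq:train}, it sends $y=\phi_{j-1}\otimes g_j$ and $y'=\phi_{j-1}'\otimes g_j'$. Either vector is replaced by $0$ if its squared norm exceeds $\Theta$.
\STATE The center runs Algorithm~\ref{alg:span}. The rows of $U_j\in\R^{r\times D}$ are an orthonormal basis of the output, padded with zero rows.
\ENDFOR
\STATE In a new round, each machine in the group forms $g_1,\dots,g_t$ from batch~2 and sends top unit eigenvectors of $Q_1,\dots,Q_t$.
\ENDFOR
\STATE Add these eigenvectors and their negatives to $V$.
\ENDFOR
\RETURN $V$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dir}
Under Assumptions~\ref{as:convex}--\ref{as:size}, with probability at least $1-\delta/2$, every call to Algorithm~\ref{alg:dir} in Stage I returns a set $V$ such that
\[
\max_{v\in V}\ip{v}{\mu_k}\ge\tfrac12\|\mu_k\|\qquad\text{for all }k.
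\]
\end{theorem}

\section{Conclusion and future work}

With polynomially many machines and $\alpha\le p^3$, finding the cluster models in polynomial time needs no more data per machine, up to constants and the condition number, than choosing among known models. Two questions remain. We do not know whether efficient algorithms must pay a factor such as $\sqrt\alpha/p$ when $\alpha\gg p^2$. We also do not know the best dependence of $m$ on $p$, or whether the term $\alpha d^2$ can be removed.

\appendix
\section*{Appendix}

\section{Theoretical guarantees for Algorithms~\ref{alg:span} and~\ref{alg:dir}}

\subsection{Proof of Lemma~\ref{lem:span}}

Each filter step sets a positive weight to zero, so a pass has at most $N$ steps. The output has dimension at most $q(q+1)\le\zeta^{-23}$.

Let $S_0=\sum_h\pi_h\nu_h\nu_h^\top$, so that $\tr S_0\le1/\zeta$. At the start of a pass, let $S=\Pi S_0\Pi$ and $\varsigma=\|S\|$. We claim that if $\varsigma>\zeta$, then the pass adds a unit vector $v$ with $v^\top Sv>\zeta^{10}$.

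The claim implies the lemma. The unit vector $\Pi v/\|\Pi v\|$ lies in the new subspace and is orthogonal to the old one, so $\tr(\Pi S_0\Pi)$ drops by more than $\zeta^{10}$. This cannot happen $q$ times. Since $\|\Pi S_0\Pi\|$ never increases, it is at most $\zeta$ at the end, and then $\pi_h\|\Pi\nu_h\|^2\le\zeta$ for all $h$.

To prove the claim, replace $y_i,y_i',\nu_h$ by their images under $\Pi$. All hypotheses are preserved. For \eqref{eq:H1}, conjugate by $\Pi\otimes\Pi$ and use $\Pi\preceq I$. Now $S=\sum_h\pi_h\nu_h\nu_h^\top$ and $z_i=\nu_h\otimes\nu_h+\xi_i$ for $i\in\Hs_h$. Consider $G$ and $\omega$ when the filter stops.

\emph{Case 1: $\ip{G'}{S}>2\zeta^{10}\tr G'$.} The eigenvalues of $G'$ after the first $q$ are at most $\zeta^{11}\tr G'$. Since $\tr S\le1/\zeta$, they contribute at most $\zeta^{10}\tr G'$ to $\ip{G'}{S}$. Hence one of the top $q$ eigenvectors satisfies $v^\top Sv>\zeta^{10}$.

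\emph{Case 2: $\ip{G'}{S}\le2\zeta^{10}\tr G'=4\zeta^{10}\tr G$.} Let $\varrho=\frac1N\sum_i(1-\omega_i)\le1$ be the removed mass, and let $\varrho_h$ be the part removed from $\Hs_h$. A filter step removes mass at least $\beta/\bar z$ and raises $\tr G$ by $1/\bar z$. It lowers $\omega_i$ by at most $\ip{e}{z_i}^2/\bar z$. Summing over the steps,
\[
\beta\tr G\le\varrho,\qquad 1-\omega_i\le z_i^\top Gz_i .
\]
For $i\in\Hs_h$ we have
\[
z_iz_i^\top\preceq2\xi_i\xi_i^\top+2(\nu_h\nu_h^\top)^{\otimes2}\preceq2\xi_i\xi_i^\top+\zeta^{-1}(\nu_h\nu_h^\top)^\oplus .
\]
Thus \eqref{eq:H1} gives
\[
\varrho_h\le(4\pi_hB^2+2\eta)\tr G+(4B+\zeta^{-1})\,\pi_h\nu_h^\top G'\nu_h .
\]
The last term is at most $5\zeta^{-1}\ip{G'}{S}\le20\zeta^9\tr G\le\eta\tr G$, because $\beta\ge\zeta^4$. Also $B^2\le\beta/100$. Therefore
\begin{equation}\label{eq:removed}
\varrho_h\le(0.04\pi_h+3\zeta^4)\,\beta\tr G\le(0.04\pi_h+3\zeta^4)\,\varrho .
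\end{equation}
Summing gives $\sum_h\varrho_h\le\varrho/2$. So the mass removed from $\Hs$ is at most the mass removed from its complement, which is at most $a$.

Viewing $\xi_i$ and $z_i$ as matrices, write
\[
W-S=-\sum_h\varrho_h\nu_h\nu_h^\top+\frac1N\sum_{i\in\Hs}\xi_i-\frac1N\sum_{i\in\Hs}(1-\omega_i)\xi_i+\frac1N\sum_{i\notin\Hs}\omega_iz_i .
\]
By \eqref{eq:removed}, the first term has norm at most $0.04\varsigma+3\zeta^2\le0.07\varsigma$. By \eqref{eq:H2}, the second has norm at most $0.01\varsigma$. By Cauchy--Schwarz and the sum of \eqref{eq:H1} over $h$, the third has Frobenius norm at most
\[
\sqrt{a\,(2B^2+4B\varsigma+\eta/\zeta)}\le\sqrt{2\cdot10^{-6}\zeta^2+4\cdot10^{-3}\zeta\varsigma+10^{-4}\zeta^5}\le0.07\varsigma .
\]
By Cauchy--Schwarz and the stopping rule, the fourth has Frobenius norm at most $\sqrt{a\beta}\le0.01\varsigma$. Hence $\|W-S\|\le\varsigma/4$. A top unit eigenvector $v$ of $W+W^\top$ then satisfies $v^\top Sv\ge\varsigma/2>\zeta^{10}$. \qed

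\subsection{Proof of Lemma~\ref{lem:extract}}

Let $Z_j=\phi_j^\top H_j\phi_j\ge0$. By \eqref{eq:train},
\[
Z_j=g_j^\top Q_jg_j,\qquad \tr Q_j=Z_{j-1},\qquad Z_t=\|\phi_t\|^2 .
\]
Also $\tr H_{j-1}=\tr(U_j^\top H_jU_j)\le\tr H_j$, so $Z_0\le r$.

Call $j$ \emph{good} if $u^\top Q_ju>\frac34\tr Q_j$. In that case the second eigenvalue of $Q_j$ is less than $\frac14\tr Q_j$. Hence $\frac34<\ip{v_j}{u}^2+\frac14$, and $|\ip{v_j}{u}|\ge0.7$.

Let $I_j$ be the indicator that none of $1,\dots,j$ is good, with $I_0=1$. Both $Q_j$ and $I_j$ depend only on $g_1,\dots,g_{j-1}$, and $\E g_jg_j^\top\preceq uu^\top+\epsilon^2I$. Therefore
\[
\E[Z_jI_j]\le\E\big[(u^\top Q_ju+\epsilon^2\tr Q_j)I_j\big]\le0.8\,\E[Z_{j-1}I_{j-1}] .
\]
It follows that $\E[\|\phi_t\|^2I_t]\le r(0.8)^t\le1/16$.

Let $e$ be the unit vector along $\E\phi_t$. The second moment matrix of $g_1\otimes\dots\otimes g_t$ has norm at most $(1+\epsilon^2)^t$, so $\E\ip{e}{\phi_t}^2\le(1+\epsilon^2)^t$. Splitting according to $I_t$ and applying Cauchy--Schwarz to each part,
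\[
\tfrac12\le\E\ip{e}{\phi_t}\le\tfrac14+\sqrt{(1+\epsilon^2)^t\,\PP(I_t=0)} .
\]
Rearranging proves the lemma. \qed

\subsection{Screening}

At the start of an epoch, let $\psi_h=\max(\{0\}\cup\{\ip{v}{\mu_h}:v\in V\})$. The \emph{deficit} of cluster $h$ is $\frac12\|\mu_h\|-\psi_h$. Deficits never increase.

\begin{lemma}\label{lem:screen}
Let $\epsilon\le1/100$. Suppose cluster $k$ has the largest deficit, and that this deficit is positive. There is a pair $(s,\theta)$ in the grid of Algorithm~\ref{alg:dir}, determined by $w$ and $V$, with $s\le\|\mu_k\|$ and the following property. Consider a machine in $\Cr_h$ whose median is within $2\epsilon\|\mu_h\|$ of $\ip{v}{\mu_h}$ for every $v\in V$. If $h=k$, it is not silent. If it is not silent, then $\|\mu_h\|\le e^{12\epsilon}s$.
\end{lemma}

\begin{proof}
Choose $s\in\Sc$ with $s\le\|\mu_k\|<(1+\epsilon)s$. Choose a multiple $\theta$ of $\epsilon s$ with
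\[
\psi_k+2\epsilon\|\mu_k\|\le\theta\le\psi_k+3\epsilon\|\mu_k\| .
\]
Then $\theta\le s$, since $\psi_k<\frac12\|\mu_k\|$. The first assertion follows from the lower bound on $\theta$. If the machine is not silent, then $\psi_h\le\theta+2\epsilon\|\mu_h\|$. By maximality of the deficit of $k$,
\[
\tfrac12\|\mu_h\|-\tfrac12\|\mu_k\|\le\psi_h-\psi_k\le2\epsilon\|\mu_h\|+3\epsilon\|\mu_k\| .
\]
Hence $\|\mu_h\|\le\frac{(1+6\epsilon)(1+\epsilon)}{1-4\epsilon}s\le e^{12\epsilon}s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dir}}\label{app:dir}

\paragraph*{Parameters.} Since $1/p\le e^{t/C_1}$ and $t\ge C_1\log2$, a large $C_1$ gives $r(0.8)^t\le1/16$. Moreover $1/\zeta\le p^{-C}$. Put $A=e^{25\epsilon t}$. For small $c_1$ and large $C_2$,
\begin{equation}\label{eq:small}
\epsilon\le\frac1{3000\kappa},\qquad A\le\frac1p,\qquad t^2\epsilon^2A\sqrt a\le10^{-6}p .
\end{equation}
Indeed, a small $c_1$ gives the first inequality and $A\le p^{-1/4}$, and a large $C_2$ gives $a\le\alpha+p^3$. If $\alpha\le p^3$, then $t^2\epsilon^2A\sqrt a\le2c_1^2t^2p^{5/4}\le Cc_1^2p$. If $\alpha>p^3$, then $t^2\epsilon^2\le Cc_1^2p/(p+\sqrt\alpha)$, so $A\le2$, while $\sqrt a\le p+\sqrt\alpha$. This gives the third inequality in both cases. A large $C_3$ gives $J\ge2t$.

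Parallel runs share their rounds, so Stage I has $\Tall=T(\lfloor1/p\rfloor(t+1)+1)$ rounds. By Assumption~\ref{as:size}, $\Tall N\le m$, so the groups can be drawn. The numbers $D$, $1/\epsilon$ and $|\Sc|$ are also at most $m$. Hence $\Ls$, $\Ls'$ and the sets $V$ have size $m^{O(1)}$, and the running time is polynomial.

\paragraph*{Successful rounds.} The \emph{query} of a round consists of the current list, the sets $V$, and the matrices $U_j$ built so far in the epoch. The groups are disjoint. Hence, given the groups, the query is independent of the honest data of the group that answers it.

A round is \emph{successful} if it satisfies (S1) and (S2) below, together with (S3) or (S4), defined later, where these apply. These events depend only on the query, the group and the honest data.

\begin{enumerate}
\item[(S1)] The group has at most $N$ machines, at most $aN$ Byzantine machines, and at least $pN/4$ machines of each cluster.
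\item[(S2)] Every median computed by an honest machine is within two standard deviations of the mean of the corresponding block statistic.
\end{enumerate}
By Lemma~\ref{lem:scalar}, (S1) fails with probability at most $3e^{-10\ell}$, and (S2) with probability at most $m^{O(1)}e^{-J/8}\le e^{-10\ell}$.

Fix $w\in\Ls$ and an epoch at whose start some deficit is positive. Take $k,s,\theta$ from Lemma~\ref{lem:screen}, and consider only the run with this pair $(s,\theta)$. Let $u=\mu_k/\|\mu_k\|$. Let $\bar\phi_j$ be given by \eqref{eq:train} with every input equal to $u$.

\paragraph*{Moments of the messages.} Consider round $j\le t$. Condition on the group and on batch~1, and assume (S1) and (S2). Let $\Hs_h$ be the set of machines of $\Cr_h$ in the group that are not silent; we disregard empty sets. By \eqref{eq:relative} and Lemma~\ref{lem:screen}, $\pi_k\ge p/4$. Moreover $\bar\mu_h=\mu_h/s$ satisfies $(1+\epsilon^2)\|\bar\mu_h\|^2\le e^{25\epsilon}$ whenever $\Hs_h\neq\emptyset$.

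For a machine in $\Hs_h$, let $y^0=\phi_{j-1}\otimes g_j$ be the message before truncation, and let $\nu_h^0=\E y^0$. The tensor $g_1\otimes\dots\otimes g_j$ has second moment matrix $(\bar\mu_h\bar\mu_h^\top+\Sigma_h/s^2)^{\otimes j}$, of norm at most $A$. Its covariance is this matrix minus $(\bar\mu_h\bar\mu_h^\top)^{\otimes j}$. Replacing one factor at a time shows that the covariance has norm at most $t\epsilon^2A$. The same two bounds hold for $y^0$, which is the image of the tensor under a map of norm at most one.

Let $\nu_h=\E y$. By Markov's inequality, truncation occurs with probability at most $AD/\Theta=A\zeta^{10}$. Since $A\le1/\zeta$, Cauchy--Schwarz gives $\|\nu_h-\nu_h^0\|\le A\zeta^5\le\zeta^4$. Since $\E yy^\top\preceq\E y^0y^{0\top}$, we have $\|\nu_h\|^2\le A\le1/\zeta$ and
\[
\Cov(y)\preceq\Cov(y^0)+\nu_h^0\nu_h^{0\top}-\nu_h\nu_h^\top\preceq BI,\qquad B:=t\epsilon^2A+\zeta^3 .
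\]
By \eqref{eq:small}, $B\le1/\zeta$ and $B\sqrt a\le10^{-3}\zeta$.

\paragraph*{Concentration.} The vectors $y,y'$ are independent and identically distributed. Hence the $\xi_i$ of Lemma~\ref{lem:span} are independent and centered, with $\|\xi_i\|\le2\Theta$ and
\[
\E\xi_i\xi_i^\top=(\nu_h\nu_h^\top+\Cov y)^{\otimes2}-(\nu_h\nu_h^\top)^{\otimes2}\preceq B^2I+B(\nu_h\nu_h^\top)^\oplus .
\]
We apply Lemma~\ref{lem:matrix} with $x=20\ell$. Part (a) gives \eqref{eq:H1} provided $C\Theta^2\ell/N\le\eta$, and for this $N\ge C\zeta^{-72}ad^2\ell$ suffices. That holds for large $C_2$, because
\[
ad^2\ell\le\alpha d^2\ell+10d^2\ell^2/N\le(\alpha d^2+d)\ell .
\]
For part (b), note that $\E[\|y'\|^2yy^\top]\preceq\Theta AI$, and symmetrically. So the left side of \eqref{eq:H2} is at most $C(\sqrt{\Theta A\ell/N}+\Theta\ell/N)\le\zeta/100$. By a union bound over $h$ and $w$, the following event fails with conditional probability at most $e^{-10\ell}$.

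\begin{enumerate}
\item[(S3)] Conditions \eqref{eq:H1} and \eqref{eq:H2} hold in the chosen run, for every $w\in\Ls$ with a positive deficit.
\end{enumerate}

\paragraph*{The projections retain $u^{\otimes t}$.} In a successful round, whatever the Byzantine messages, Lemma~\ref{lem:span} gives
\[
\operatorname{dist}(\nu_k^0,\Us)\le\sqrt{4\zeta/p}+\zeta^4\le\frac1{2\sqrt t} .
\]
By multilinearity, $\nu_k^0=\|\bar\mu_k\|^j\,\bar\phi_{j-1}\otimes u$, and $\|\bar\mu_k\|\ge1$. Therefore
\begin{equation}\label{eq:retain}
\|\bar\phi_j\|^2=\|\bar\phi_{j-1}\|^2-\operatorname{dist}(\bar\phi_{j-1}\otimes u,\Us)^2\ge\|\bar\phi_{j-1}\|^2-\frac1{4t}.
\end{equation}
After $t$ successful rounds, $\|\bar\phi_t\|^2\ge3/4$.

\paragraph*{The last round of the epoch.} Rescaling $g_1,\dots,g_t$ does not change the eigenvectors of the $Q_j$. For a machine in $\Cr_k$ we may thus assume that the $g_j$ have mean $u$ and covariance at most $\epsilon^2I$, so that $\E\phi_t=\bar\phi_t$. If $\|\bar\phi_t\|\ge1/2$, Lemma~\ref{lem:extract} shows that each such machine independently succeeds with probability at least $1/(16A)\ge p/16$. Given (S1), the following event therefore fails with probability at most $m e^{-p^2N/64}\le e^{-10\ell}$.

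\begin{enumerate}
\item[(S4)] For every $w\in\Ls$ with a positive deficit and $\|\bar\phi_t\|\ge1/2$, some honest machine sends a vector $v$ with $|\ip{v}{u}|\ge0.7$.
\end{enumerate}

Each round is thus unsuccessful with probability at most $(\delta/m)^3$, and all rounds are successful with probability at least $1-\delta/2$. On that event, every epoch that starts with a positive deficit makes one positive deficit negative. Since $K\le\lfloor1/p\rfloor$, no deficit is positive at the end. \qed

\section{Guarantees for the three stages}

\subsection{Stage I}

Define $\Ex_k(w)=F_k(w)-F_k(w_k^*)+\lambda\rho_0^2/2$. By strong convexity,
\begin{equation}\label{eq:growth}
\Ex_k(w)\ge\tfrac\lambda2\big(\|w-w_k^*\|^2+\rho_0^2\big).
\end{equation}

\begin{lemma}\label{lem:vote}
If the medians of a machine in $\Cr_k$ satisfy {\rm(S2)}, then its vote $\hat w$ in $\Ls'$ satisfies $\Ex_k(\hat w)\le(1+40\epsilon)\min_{\Ls'}\Ex_k$.
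\end{lemma}

\begin{proof}
Fix $w,w'$ and let $e=\max\{\|w-w_k^*\|,\|w'-w_k^*\|\}$. Write $\bar f_j(w)-\bar f_j(w')$ as the integral of its derivative along the segment from $w'$ to $w$. By Minkowski's inequality, \eqref{eq:relative} and \eqref{eq:growth}, its standard deviation is at most
\[
2e\cdot\epsilon\lambda\sqrt{\rho_0^2+e^2}\le4\epsilon\big(\Ex_k(w)+\Ex_k(w')\big).
\]
So the median $\hat D(w,w')$ is within $8\epsilon(\Ex_k(w)+\Ex_k(w'))$ of $\Ex_k(w)-\Ex_k(w')$. Let $w^\circ$ minimize $\Ex_k$ on $\Ls'$. By the definition of the vote,
\[
(1-8\epsilon)\Ex_k(\hat w)-(1+8\epsilon)\Ex_k(w^\circ)\le\hat D(\hat w,w^\circ)\le\max_{w'}\hat D(w^\circ,w')\le16\epsilon\,\Ex_k(w^\circ).
\]
Finally, $(1+24\epsilon)/(1-8\epsilon)\le1+40\epsilon$.
\end{proof}

\begin{lemma}\label{lem:descent}
If all rounds of Stage I are successful, then the final list satisfies $\min_{\Ls}\Ex_k\le9\lambda\rho_0^2$ for every $k$.
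\end{lemma}

\begin{proof}
Let $E_j$ be the value of $\min_\Ls\Ex_k$ after $j$ improvements. We prove by induction that
\begin{equation}\label{eq:descent}
E_{j+1}\le\max\Big\{\Big(1-\frac1{68\kappa}\Big)E_j,\ 9\lambda\rho_0^2\Big\}.
\end{equation}
Since $E_0\le LR^2$ and $9\lambda\rho_0^2\le LR^2$, the induction also gives $E_j\le LR^2$. Let $w\in\Ls$ attain $E_j$, and put $g=\nabla F_k(w)$.

Suppose $E_j\ge8.5\lambda\rho_0^2$. Then
\[
\|g\|^2\ge2\lambda\big(F_k(w)-F_k(w_k^*)\big)\ge\tfrac{32}{17}\lambda E_j\ge16\lambda^2\rho_0^2 .
\]
By Appendix~\ref{app:dir}, some $v\in V(w)$ has $\ip{v_{1:d}}{g}\ge\frac12\|g\|-\lambda\rho_0\ge\frac14\|g\|$. Choose $s\in\Sc$ with $\|g\|/2\le s\le\|g\|$. By smoothness, moving to $w-\frac s{4L}v_{1:d}$ lowers $F_k$ by at least
\[
\frac{s}{4L}\Big(\frac{\|g\|}4-\frac s8\Big)\ge\frac{\|g\|^2}{64L}\ge\frac{E_j}{34\kappa}.
\]
By \eqref{eq:growth} the new point is within $\sqrt{2\kappa}R$ of $w_k^*$, so it is not discarded.

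Since also $w\in\Ls'$, we have in all cases $\min_{\Ls'}\Ex_k\le\max\{(1-\frac1{34\kappa})E_j,\,8.5\lambda\rho_0^2\}$. The voting group contains a machine of $\Cr_k$. Lemma~\ref{lem:vote} and $40\epsilon\le1/(68\kappa)$ now give \eqref{eq:descent}. The choice of $T$ completes the proof.
\end{proof}

\subsection{Stage II}

\begin{lemma}\label{lem:group}
Suppose every honest vote is within $\rho$ of the voter's optimum. Then there are at most $1/p$ representatives, and each $w_k^*$ is within $5\rho$ of one. If $\Delta>8\rho$ and $\alpha<p$, then the conclusion of Theorem~\ref{thm:main}(a) holds, and the $k$-th representative is within $3\rho$ of $w_k^*$.
\end{lemma}

\begin{proof}
Each step removes at least $pm$ machines. The votes of a cluster are within $2\rho$ of each other, so the procedure cannot stop while some cluster is untouched. Once a machine of $\Cr_k$ is removed, the current representative is within $5\rho$ of $w_k^*$.

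Now let $\Delta>8\rho$ and $\alpha<p$. Suppose inductively that every cluster is either untouched or entirely removed. Among the $pm$ or more votes within $2\rho$ of the next representative, one is honest, say from $\Cr_k$. The representative is then within $3\rho$ of $w_k^*$. All votes of $\Cr_k$ are within $4\rho$ of it. All other honest votes are at distance at least $\Delta-4\rho>4\rho$. So the honest machines removed in this step are exactly $\Cr_k$.
\end{proof}

\subsection{Stage III}\label{app:three}

Condition on Stages I and II, and assume the last conclusion of Lemma~\ref{lem:group} and $\alpha\le cp$. The reserves have not yet been used. Let $\hat M\ge M_k$ be the size of the $k$-th estimated cluster. Since $T'\le C\kappa\ell$, Assumption~\ref{as:size} makes $\gamma_j\hat M\ge pm/(2T')$ at least a large constant times $d+\ell$.

By Lemma~\ref{lem:scalar}, except with probability $2e^{-10\ell}$, round $j$ has at least $\gamma_j\hat M/2$ machines, of which at most $2\gamma_j\alpha m+10\ell$ are Byzantine. The corrupted fraction is then at most $4\alpha m/\hat M+20\ell/(\gamma_j\hat M)$. This number is small, and the center passes it to the estimator.

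Let $e_j=\|w_j-w_k^*\|$. Given the past, the honest messages of round $j$ are i.i.d., with mean $\nabla F_k(w_{j-1})$ and covariance at most $2(\sigma^2+\tau^2e_{j-1}^2)I/n$. By Lemma~\ref{lem:dkp}, except with probability $e^{-10\ell}$, the aggregated gradient has error at most
\[
C\,\frac{\sigma+\tau e_{j-1}}{\sqrt n}\,\varepsilon_j,\qquad\text{where }\ \varepsilon_j=\sqrt{\hat\alpha_k}+\sqrt{\frac{d+\ell}{\gamma_jM_k}}\le1 .
\]
An exact gradient step multiplies the distance to $w_k^*$ by at most $1-1/\kappa$. Since $n\ge C\tau^2/\lambda^2$, we obtain
\begin{equation}\label{eq:gd}
e_j\le\vartheta e_{j-1}+\frac{C\sigma}{L\sqrt n}\,\varepsilon_j .
\end{equation}
We have $\vartheta^{T'}e_0\le3\sigma/(\lambda\sqrt{nm})$ and $\sum_j\vartheta^{T'-j}\le2\kappa$. Moreover
\[
\sum_j\vartheta^{T'-j}\gamma_j^{-1/2}\le2\sqrt\kappa\sum_{i\ge0}\vartheta^{i/2}\le8\kappa^{3/2}.
\]
Iterating \eqref{eq:gd} gives the bound of Theorem~\ref{thm:main}(b). The failure probability over all clusters and rounds is at most $3KT'e^{-10\ell}\le\delta/4$.

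\section{Proofs of the main results}

\subsection{Proof of Theorems~\ref{thm:coarse} and~\ref{thm:main}}

The running time of Stage I was bounded in Appendix~\ref{app:dir}, and the other stages are clearly polynomial. With probability at least $1-\delta/2$, all rounds of Stage I are successful. The final list is independent of batch~3. By Lemma~\ref{lem:scalar}, an honest machine violates (S2) in Stage II with probability at most $(\delta/m)^3$, so with probability at least $1-\delta/4$ none does. On these events, Lemmas~\ref{lem:vote} and~\ref{lem:descent} give $\Ex_k(\hat w^{(i)})\le10\lambda\rho_0^2$ for $i\in\Cr_k$. By \eqref{eq:growth}, $\|\hat w^{(i)}-w_k^*\|\le5\rho_0=\rho$.

Lemma~\ref{lem:group} gives the rest of Theorem~\ref{thm:coarse} and Theorem~\ref{thm:main}(a). Appendix~\ref{app:three} gives Theorem~\ref{thm:main}(b). \qed

\subsection{Proof of Proposition~\ref{prop:omni}}

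The queries may now depend on all the data. We make the set of queries finite and take a union bound, as in adaptive data analysis~\cite{dwork}.

\emph{Stage I.} Draw each group afresh after its query is fixed, including each machine independently with probability $N/(2m)$. Abort if a group has more than $N$ machines. Round three kinds of objects, using fixed grids.
\begin{itemize}
\item Replace each $U_j$ by a matrix of norm at most one within distance $1/(10t)$. This costs at most a further $1/(5t)$ in \eqref{eq:retain}, so $\|\bar\phi_t\|\ge1/2$ still holds.
\item Replace each new element of $V$ by a unit vector within distance $0.1$. The correlation in (S4) remains above $1/2$.
\item Move each new candidate by at most $\epsilon\rho_0/(3\sqrt\kappa)$. By smoothness and $\|\nabla F_k\|^2\le2L(F_k-F_k(w_k^*))$, this multiplies $\Ex_k$ by at most $1+\epsilon$. Lemma~\ref{lem:descent} still holds, because $(1+\epsilon)(1+40\epsilon)\le1+1/(68\kappa)$.
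\end{itemize}
A query now consists of $\mathrm{poly}(N,|\Sc|,1/\epsilon)$ numbers, each with $\mathrm{poly}(N,1/\epsilon,R/\rho)$ possible values. So there are at most $e^{m_0}$ queries and lists, with $m_0$ as in the statement. We may assume $m_0\ge2N^2\Tall^2$.

For a fixed query, let $P$ be the probability that the round is unsuccessful, given all the honest data. By Appendix~\ref{app:dir}, $\E P\le(\delta/m)^3$. Changing one machine's data changes $P$ by at most $N/(2m)$, the probability that this machine is drawn. McDiarmid's inequality gives
\[
\PP\Big(P>\E P+\frac{\delta}{4\Tall}\Big)\le\exp\Big(-\frac{\delta^2m}{2N^2\Tall^2}\Big)\le e^{-m_0^2}.
\]
Except with probability $\delta/8$, the data are therefore such that $P\le(\delta/m)^3+\delta/(4\Tall)$ for all queries at once. For such data, all rounds succeed with probability at least $1-\delta/2$, however the queries are chosen.

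\emph{Stage II.} For a fixed list, honest machines violate (S2) independently, each with probability at most $(\delta/m)^3$. More than $m_0$ do so with probability at most $(\delta/m)^{2m_0}$. A union bound over the lists costs at most $\delta/8$, and proves the first assertion. Count the exceptional machines as Byzantine, and group the votes with threshold $pm-m_0$ in place of $pm$. Since $\alpha m+m_0<pm-m_0$, Lemma~\ref{lem:group} applies. The $k$-th estimated cluster misses at most $m_0$ machines of $\Cr_k$ and contains at most $\alpha m+m_0$ others.

\emph{Stage III.} Use the whole estimated cluster in every round, and round the iterates to a grid with accuracy $\sigma/(L\sqrt{nm})$. At most $e^{Cd\ell}\le e^{m_0}$ grid points lie within $4\rho$ of $w_k^*$. Fix such a point and a possible size $\hat M$ of the estimated cluster. Take the reserve gradients of the first $\min\{\hat M,M_k\}$ machines of $\Cr_k$ at this point, and pad them to size $\hat M$ with independent copies. Whenever this point and size occur, the messages differ from this i.i.d.\ sample in at most $\alpha m+2m_0$ places.

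Apply Lemma~\ref{lem:dkp} with $x=2m_0$. A union bound over points, sizes, rounds and clusters costs at most $\delta/8$. We obtain \eqref{eq:gd} with $\varepsilon_j=\sqrt{(\alpha m+m_0)/M_k}$, as long as $e_{j-1}\le4\rho$. For large $C_*$, that inequality itself keeps $e_j\le4\rho$. Iterating it gives the second assertion. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

(a) Take $f(w;x)=\frac\lambda2\|w\|^2-\ip{w}{x}$, so that $w_k^*=\E x/\lambda$. With silent Byzantine machines, the term $\sqrt{d/(nM_k)}$ is the classical lower bound for estimating a Gaussian mean.

For the other term, assume $\alpha>0$ and let $\varpi=\hat\alpha_k/(4n)$. In the first instance, a sample equals $\sigma e_1/\sqrt\varpi$ with probability $\varpi$ and $0$ otherwise, and the Byzantine machines imitate honest ones. Among the $M_k+\alpha m$ machines, the expected number holding a nonzero sample is at most $\alpha m/4$. So that number is at most $\alpha m$ with probability at least $3/4$. In the second instance, all samples of $\Cr_k$ are $0$. The adversary draws a data array as in the first instance. When possible, it occupies a set of $\alpha m$ machines containing all the nonzero entries, and plays according to the array. The two transcripts can be coupled to agree with probability at least $3/4$, and the optima differ by $\sigma\sqrt\varpi/\lambda$. In one of the instances, the error is therefore at least half this distance with probability at least $3/8$.

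(b) Give the machines independent uniform labels in $\{1,2\}$, and reveal $w_1^*$ and $w_2^*$. Both clusters have at least $m/3$ machines with probability tending to one. Let $\varpi$ be the Bayes error for classifying one machine from its data. By independence, any procedure labels all machines correctly with probability at most $(1-\varpi)^m$, and recovers the partition with at most twice that probability. Models at distance less than $\Delta/2$ from the optima determine all labels. It thus suffices to show that $m\varpi\to\infty$.

In the first case, use the loss of part (a) with $\D_k=\mathcal N(\lambda w_k^*,\sigma^2I)$. Then $\varpi\ge\PP(\mathcal N(0,1)>\frac12\sqrt{\log m})=m^{-1/8-o(1)}$. In the second case, let $x=(\iota,\iota w_k^*)$ with $\iota$ a fair bit, and $f(w;x)=\lambda\|\iota w-\iota w_k^*\|^2$. Assumptions~\ref{as:convex} and~\ref{as:cov} hold with $L=\tau=\lambda$. A machine whose bits are all zero has no information, so $\varpi\ge2^{-n-1}\ge1/(2\sqrt m)$. \qed

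\section{Technical lemmas}

The first lemma collects standard bounds. Part (a) consists of Chernoff bounds. Part (b) follows from the inequalities of Chebyshev and Hoeffding.

\begin{lemma}\label{lem:scalar}
(a) Let $X$ be a sum of independent Bernoulli variables with $\E X=\mu$. Then $\PP(X\le\mu/2)\le e^{-\mu/8}$, $\PP(X\ge2\mu)\le e^{-\mu/3}$, and $\PP(X\ge2\mu+x)\le e^{-x}$ for $x\ge0$.

(b) For odd $J$, the median of $J$ i.i.d.\ variables is within two standard deviations of their mean with probability at least $1-e^{-J/8}$.
\end{lemma}

\begin{lemma}[{\cite[Theorems 1.1 and 1.6]{tropp}}]\label{lem:matrix}
Let $X_i$ be independent $D'\times D'$ random matrices with $\|X_i\|\le\varkappa$, and let $x>0$.

(a) If $X_i\succeq0$ and $\sum\E X_i\preceq\Omega$, then $\sum X_i\preceq2\Omega+6\varkappa xI$ with probability at least $1-D'e^{-x}$.

(b) If $\E X_i=0$, and $\sum\E X_iX_i^\top$ and $\sum\E X_i^\top X_i$ have norm at most $v$, then $\|\sum X_i\|\le\sqrt{2vx}+\varkappa x$ with probability at least $1-2D'e^{-x}$.
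\end{lemma}

Part (a) is the matrix Chernoff bound applied after conjugation by $(\Omega+3\varkappa xI)^{-1/2}$. The conjugated summands have norm at most $1/(3x)$, their expected sum is at most $I$, and $(e/4)^{3x}\le e^{-x}$.

\begin{lemma}[{\cite[Proposition 1.6]{dkp}}]\label{lem:dkp}
Draw $N'$ i.i.d.\ vectors in $\R^d$ with mean $\mu$ and covariance $\Sigma$. Let an adversary inspect them and replace a fraction at most $\varepsilon$. Suppose $\varepsilon+x/N'\le c$. There is a polynomial-time estimator that, given the corrupted sample, $\varepsilon$ and $x\geq1$, returns $\hat\mu$ such that with probability at least $1-e^{-x}$,
\[
\|\hat\mu-\mu\|\le C\Big(\sqrt{\tr\Sigma/N'}+\sqrt{\|\Sigma\|\varepsilon}+\sqrt{\|\Sigma\|x/N'}\Big).
\]
\end{lemma}

\end{document}
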